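# All-or-Nothing Flow in Okamura-Seymour Instances with Additive Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many demand pairs can be selected for routing in a planar graph whose terminals all lie on one face (an Okamura-Seymour, or OS, instance). Chekuri, Khanna and Shepherd reduced this to a problem on a ring. They showed that a fractional solution can be rounded so that a constant fraction of its value survives and no ring cut is exceeded by more than 2. On trees, the same slack lets one keep the whole value.

We show that on the ring no constant slack does. To keep a $1-\epsilon$ fraction of the unweighted value, a slack of $\Omega(\log(1/\epsilon))$ per cut is necessary, and $O(\log^{3/2}(1/\epsilon))$ is sufficient for rings of any size. For two-connected OS instances whose outer edges have capacity at least $\lambda$, we place the worst-case integrality gap of unweighted all-or-nothing flow between $1+\Omega(\log\lambda/\lambda)$ and $1+O(\log^{3/2}\lambda/\lambda)$.

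We also consider well-linked decompositions. When pairs carry profits, we give planar instances of maximum degree 4 on which every such decomposition loses a factor $\Omega(\log n)$. This example does not apply to the unweighted case.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory.

**Keywords:** All-or-Nothing Flow, Planar Graphs, Integrality Gap, Discrepancy.

## 1. INTRODUCTION

### 1.1 Cuts, Flows, and the Selection of Demands

Let $G$ be an undirected graph with integer edge capacities, and let $F$ be a multiset of node pairs, called demands. The *maximum edge-disjoint paths* problem (MEDP) asks for a largest subset of $F$ that can be routed within the capacities, on one path per pair. In the *all-or-nothing flow* problem (ANF), each chosen pair may split its unit of flow over many paths. The two problems share a multicommodity flow relaxation, in which pair $f$ sends an amount $d_f\in[0,1]$ and $d(F)=\sum_f d_f$ is maximized.

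An instance is an *OS instance* if $G$ is planar and all terminals lie on its outer face. By the Okamura-Seymour theorem [20], cuts alone decide whether a set of demands in such an instance can be routed fractionally. All the difficulty of ANF then lies in choosing the set.

This selection step is a main ingredient in the constant factor, constant congestion algorithm of Chekuri, Khanna and Shepherd [5] for planar MEDP. We ask how far it can be sharpened.

### 1.2 The Ring Problem

In [5] the selection step is stated without the graph. The nodes lie on a ring, and each interval $S$ of the ring has an integer capacity $\mu(S)$. For a set $A$ of pairs, let $A(S)$ be those with exactly one end in $S$. A *ring instance* consists of $\mu$, a demand multiset $F$, and values $d\in[0,1]^F$ with $d(F(S))\le\mu(S)$ for all $S$. We say that $F'\subseteq F$ *has slack* $\Delta\ge0$ if

$$|F'(S)|\le \mu(S)+\Delta\quad\text{for every interval } S.$$

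Theorem 3.5 of [5] finds a set with slack 2 and size at least $\alpha\, d(F)$, for a small absolute constant $\alpha$.

Trees correspond to the case in which only a laminar family of intervals is constrained. There one can take $\alpha=1$ with the same slack 2, as shown by Könemann, Parekh and Pritchard [13], building on [7]. They also show that the integrality gap on trees with all capacities at least $\lambda$ is $1+O(1/\lambda)$. One might hope for the same on the ring, perhaps with a larger constant. Our main result rules this out.

Let $\Delta(\epsilon)$ be the least $\Delta$ such that every ring instance has a set with slack $\Delta$ and size at least $(1-\epsilon)d(F)$.

**THEOREM 1.1.** *For $0<\epsilon\le 1/2$,*

$$\tfrac14\log_3(1/\epsilon)-\tfrac34\;\le\;\Delta(\epsilon)\;\le\;O\big(\log^{3/2}(1/\epsilon)\big).$$

*To select $\lfloor d(F)\rfloor$ out of $k$ demands, slack $\Omega(\log k)$ is sometimes necessary and $O(\log^{3/2}k)$ is always sufficient. The lower bounds hold even when every $d_f$ equals $1/2$.*

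Thus the constant $\alpha$ can be brought arbitrarily close to 1 at constant slack, but never to 1.

An abstract function $\mu$ need not come from a graph. We show that our hard instances can be realized, up to an additive constant, by planar graphs with integer capacities. This gives the following companion to the $O(1)$ integrality gap in Theorem 3.9 of [5].

**THEOREM 1.2.** *Consider two-node-connected OS instances with integer capacities in which every edge of the outer face has capacity at least $\lambda$. For large $\lambda$, the worst-case integrality gap of unweighted ANF is at least $1+\Omega(\log\lambda/\lambda)$ and at most $1+O(\log^{3/2}\lambda/\lambda)$. The same bounds hold for unweighted MEDP if, in addition, the total capacity at each node off the outer face is even.*

As in [5], slack is counted once per cut. In graph terms, it amounts to extra capacity on the outer face only. Our lower bounds do not cover the more generous model in which every edge receives extra capacity.

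### 1.3 Outline

**One-Sided Discrepancy:** A demand can be viewed as a point in the plane whose coordinates are its two ends. The demands across a cut then form two axis-parallel rectangles. Beck [3] proved that rectangles can have discrepancy $\Omega(\log k)$. This does not imply Theorem 1.1, because his bound is on absolute error and an underloaded cut does no harm. We have to force an error of one particular sign.

**Outline of the Bounds:** Our instance is built in levels. We alternately place three copies of the previous level side by side, or make them cross one another. Each demand crosses the same number of the cuts that we use, so a large selection cannot lighten these cuts on average. Every block has an odd number of demands, so it cannot be split evenly. A greedy descent through the levels collects these imbalances on a single cut.

Ternary recursion with odd block sums comes from the disproof of Beck's three permutations conjecture by Newman, Neiman and Nikolov [18]; see also Franks [10]. A demand has only two ends and so supplies only two orders. Here the crossing pattern takes the place of a third.

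For the upper bound, we delete a few demands so that every lightly loaded cut depends on at most four groups, each of size $\mathrm{poly}(1/\epsilon)$. The grouping is a variant of the priority search tree [16]. Within the groups we use Nikolov's idea [19] of handling one coordinate by prefix sums, together with a theorem of Kulkarni, Reis and Rothvoss [14]. We finish with the bit-by-bit rounding of [15]. The $O(\log^{3/2}k)$ bound in Theorem 1.1 already follows from [15, 19]. What is new in our upper bound is that it does not depend on $k$.

**Decompositions with Profits:** OS instances were introduced in [5] to avoid the well-linked decompositions of [4]. The authors of [5] show that these decompositions lose a factor $\Omega(\log n)$ in general graphs, and they suggest that a super-constant loss may persist in planar graphs. We confirm this when pairs carry profits. Definitions and the proof are in Appendix A.

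**THEOREM 1.3.** *There are arbitrarily large $n$-node OS instances with profits, unit capacities and maximum degree 4 in which all pairs can be routed on edge-disjoint paths, while every cut-well-linked decomposition retains only an $O(1/\log n)$ fraction of the total profit.*

**Other Related Work:** Constant integrality gaps for trees were obtained in [11, 6]. The congestion in [5] was lowered to 2 by Séguin-Charbonneau and Shepherd [22]. Kawarabayashi and Kobayashi [12] gave a constant factor for planar ANF, and Naves, Shepherd and Xia [17] treated profits in outerplanar graphs. Additive guarantees are known for routing all demands unsplittably in rings [21], outerplanar graphs [1] and single-source planar instances [23]. In those problems the paths are chosen and the set of demands is fixed. Ene et al. [8] gave unweighted well-linked decompositions whose loss depends only on the treewidth. We know of no earlier super-constant lower bound on the slack in the ring problem.

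## 2. PRELIMINARIES

We write $z^+=\max\{z,0\}$, and $x(A)=\sum_{f\in A}x_f$ for any vector $x$. All implied constants are absolute.

**From OS Instances to Rings:** In a two-node-connected OS instance the outer face is a cycle, which we take as the ring. Let $\mu(S)$ be the minimum capacity of a cut that separates the interval $S$ from the rest of the cycle. The cut condition needs checking only on cuts with two connected sides, and such cuts meet the cycle in intervals. We therefore use the following form of the Okamura-Seymour theorem.

**THEOREM 2.1 ([20]).** *Rational demand values $d$ can be routed fractionally if and only if $d(F(S))\le\mu(S)$ for all intervals $S$. If capacities and demands are integers, and their total at every node is even, then the routing can be taken to be integral.*

**Balancing Prefix Sums:** The next result is needed only for the upper bounds.

**THEOREM 2.2 ([14]).** *There is a constant $\kappa$ with the following property. For any vectors $v_1,\dots,v_r$ of Euclidean norm at most 1, there is a distribution on signs $\chi\in\{-1,1\}^r$ such that every prefix sum $p=\sum_{i\le j}\chi_iv_i$ and every unit vector $y$ satisfy*

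$$\Pr\big[\,|\langle p,y\rangle|>\kappa s\,\big]\le 2e^{-s^2}\quad\text{for all } s>0.$$

## 3. THE LOWER AND UPPER BOUNDS

### 3.1 Creating the Ring Instance and Finding an Overloaded Cut

Let $H$ be even and let $N=3^H$. The ring is the boundary of the rectangle $[0,N]\times[0,1]$, with a node at every multiple of $1/2$ on the top and bottom sides.

To each word $u$ over $\{1,2,3\}$ of length at most $H$ we assign an open interval $I_u$ of the top side and an open interval $J_u$ of the bottom side. For the empty word both are $(0,N)$.

For $|u|<H$, let $\phi_u:I_u\to J_u$ be the affine bijection that is increasing when $|u|$ is even and decreasing when $|u|$ is odd. Let $I_{u1},I_{u2},I_{u3}$ be the three open thirds of $I_u$ from left to right, and put $J_{ua}=\phi_u(I_{ua})$.

A word $q$ of length $H$ is a *leaf*. Its demand $f_q$ joins the midpoints of $I_q$ and $J_q$. These $N$ demands form $F$. We set $d_f=1/2$ for all $f$, and $\mu(S)=\lceil d(F(S))\rceil$.

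The *leaf cut* $S_q$ consists of the top and bottom nodes strictly to the left of the respective ends of $f_q$. By construction,

$$f_{q'}\in F(S_q)\iff q'\ne q\text{ and the first position where $q'$ and $q$ differ is even.}\tag{1}$$

In particular $|F(S_q)|=\sum_{i\text{ even}}2\cdot3^{H-i}$ is even, so $\mu(S_q)=d(F(S_q))$.

**LEMMA 3.1.** *Let $F'\subseteq F$ and let $D=N/2-|F'|$. Some leaf $q$ satisfies*

$$|F'(S_q)|\;\ge\; d(F(S_q))+\frac H4-\frac{D^+}{2}.$$

PROOF. Put $\chi_f=1$ for $f\in F'$ and $\chi_f=-1$ otherwise. Let $T(u)$ be the sum of $\chi_{f_q}$ over the leaves $q$ that begin with $u$. This sum has an odd number of terms, so $|T(u)|\ge1$. Also $T(u)=T(u1)+T(u2)+T(u3)$ when $|u|<H$.

We choose $q$ one letter at a time. At an odd position we take a letter that maximizes $T$, and at an even position one that minimizes it. Let $T_i$ be the value of $T$ on the first $i$ letters, and let $Y_i=(-1)^{i+1}T_i$. Then $Y_0=2D$.

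By (1), the quantity $X=\chi(F(S_q))$ satisfies

$$X=\sum_{\substack{2\le i\le H\\ i\text{ even}}}(T_{i-1}-T_i)=\sum_{i=1}^H Y_i .$$

Our choices give $T_i\ge T_{i-1}/3$ for odd $i$ and $T_i\le T_{i-1}/3$ for even $i$. In both cases $3Y_i+Y_{i-1}\ge0$, and hence

$$3Y_i+Y_{i-1}=|3Y_i+Y_{i-1}|\ge 3|Y_i|-|Y_{i-1}|.$$

Summing over $1\le i\le H$ gives

$$4X+Y_0-Y_H\;\ge\;2\sum_{i=1}^H|Y_i|+|Y_H|-|Y_0|.$$

We have $|Y_i|\ge1$, $\;Y_H+|Y_H|\ge0$ and $Y_0+|Y_0|=4D^+$. Therefore $4X\ge 2H-4D^+$. The lemma follows, since $|F'(S_q)|-d(F(S_q))=X/2$. □

Given $\epsilon$, let $H$ be the largest even integer with $3^H\le1/\epsilon$, so that $H>\log_3(1/\epsilon)-2$. A set of size at least $(1-\epsilon)N/2$ has $D\le1/2$. So does a set of size at least $\lfloor N/2\rfloor$. By Lemma 3.1, either needs slack at least $(H-1)/4$. This proves both lower bounds in Theorem 1.1.

### 3.2 Realizing the Ring Instance in a Planar Graph

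Drawing the demands as segments gives a planar graph with the right cuts, but its edges would have capacity $1/2$. For integer capacities we need a set of whole chords whose cuts match those of $d$. Lemma 3.1 says that no subset of $F$ will do. However, chords from outside $F$ can.

For each word $u$ with $|u|<H$ we create a chord, called a *wire*. Let $i=|u|+1$, and count the positions $j<i$ with $j\equiv i\pmod 2$ and $u_j=2$. Let $z_u$ be the left end of $I_{u2}$ if this count is even, and its right end otherwise. The wire of $u$ joins $z_u$ to $\phi_u(z_u)$.

Let $C$ be the set of wires, so $|C|=(N-1)/2$. On each side of the rectangle, the wires end at distinct integer points of $(0,N)$.

**LEMMA 3.2.** *Every ring interval $S$ satisfies $\big||C(S)|-d(F(S))\big|\le6$. Every leaf cut satisfies $|C(S_q)|=d(F(S_q))$.*

PROOF. Give each wire charge $1$ and each demand charge $-1/2$. We must bound the total charge of the chords across a cut.

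The *block* of $u$ consists of the wires and demands whose words begin with $u$. These are exactly the chords with top end in $I_u$, and also exactly those with bottom end in $J_u$. A block with $3^m$ demands has $(3^m-1)/2$ wires, so every block has charge $-1/2$.

*Cuts with both edges on the top, or both on the bottom.* Fix a leaf $q$, and consider the chords whose top end is to the left of that of $f_q$. For each position $i$, let $u=q_1\cdots q_{i-1}$. Collect the contribution of the wire of $u$ and of the two blocks $ua$ with $a\neq q_i$.

- If $q_i=1$, the contribution is $0$.
- If $q_i=3$, it is $1-\frac12-\frac12=0$.
- If $q_i=2$, it is $+\frac12$ when $z_u$ is the left end of $I_{u2}$, and $-\frac12$ otherwise.

By the choice of $z_u$, the nonzero contributions at odd positions alternate in sign, starting with $+\frac12$. The same holds at even positions. On the bottom side the computation is identical, except that the signs at even positions are reversed. On either side the total lies in $[-\frac12,1]$, and it lies in $[-1,\frac12]$ once $f_q$ is included.

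Every prefix of a side stops just before or just after a demand, so its charge has absolute value at most 1. Hence:

$$\text{chords whose top ends, or whose bottom ends, are consecutive have total charge in }[-2,2].\tag{2}$$

*Cuts from top to bottom.* Let the cut run from a point $x$ on the top to a point $y$ on the bottom, neither of them a node. Let $w$ be the longest word with $x\in I_w$ and $y\in J_w$.

We claim that the chords outside the block of $w$ contribute zero. Take $i\le|w|$ and $u=w_1\cdots w_{i-1}$, and consider the wire of $u$ and the two blocks $ua$ with $a\ne w_i$. If $i$ is odd, then $\phi_u$ is increasing and none of these chords crosses the cut. If $i$ is even, then $\phi_u$ is decreasing and all of them cross it, with total charge $1-\frac12-\frac12=0$. This proves the claim.

If $w$ is a leaf, only $f_w$ remains, and it contributes $0$ or $-\frac12$. It does not cross $S_w$, which proves the second statement of the lemma.

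Otherwise $x\in I_{wa}$ and $y\in J_{wb}$ with $a\ne b$. The crossing chords of block $wa$ have consecutive top ends, and those of block $wb$ have consecutive bottom ends. The third block crosses entirely or not at all. Counting also the wire of $w$, and using (2), the total has absolute value at most $2+2+\frac12+1\le6$.

Finally, a cut through the left or right side separates the same chords as one through the first or last edge of the top side. □

Now let $\lambda$ be a large integer, and let $H$ be the largest even integer with $N=3^H\le\lambda$. The graph $G$ consists of the ring and the wires, drawn as straight segments with a node at every crossing. Ring edges have capacity $\lambda+3$ and all other edges have capacity 1. This graph is planar and two-node-connected, and its inner nodes have even degree.

The demands are those of $F$ together with $4\lambda$ *fillers*. For each side of the rectangle, $\lambda$ fillers join its two corners.

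A cut that separates an interval $S$ from the rest of the ring contains two ring edges and an edge of every wire in $C(S)$. By Lemma 3.2 its capacity is at least

$$2\lambda+6+|C(S)|\ge2\lambda+d(F(S)).$$

It separates at most $2\lambda$ fillers. By Theorem 2.1, we can route all the fillers together with half a unit for each demand of $F$. The relaxation therefore has value at least $4\lambda+N/2$.

**LEMMA 3.3.** *Every ANF solution in $G$ has at most $4\lambda+N/2-(H/4-12)$ pairs.*

PROOF. Suppose the solution selects $F'\subseteq F$, omits $r$ fillers of the top and bottom sides, and omits $r'$ fillers of the other two sides. With $D=N/2-|F'|$, its size is $4\lambda+N/2-(D+r+r')$.

A horizontal line through the rectangle gives a cut of capacity $2\lambda+6+(N-1)/2$, which carries $2\lambda-r'+|F'|$ units. Hence $D+r'\ge-6$. Since $r'\geq 0$, it follows that $D+r'\ge D^+-6$.

Take the leaf $q$ of Lemma 3.1. A straight segment in general position just to the left of $f_q$ gives a cut of capacity

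$$2\lambda+6+|C(S_q)|=2\lambda+6+d(F(S_q)).$$

This cut carries $2\lambda-r+|F'(S_q)|$ units. Hence $r\ge H/4-D^+/2-6$. Adding the two bounds gives $D+r+r'\ge H/4-12$. □

Since $4\lambda+N/2\le4.5\lambda$ and $H>\log_3\lambda-2$, the integrality gap is $1+\Omega(\log\lambda/\lambda)$. Every MEDP solution is an ANF solution, so both lower bounds in Theorem 1.2 follow.

### 3.3 Choosing Almost All the Demands

A *bottomless rectangle* is a set of the form $[x_1,x_2]\times(-\infty,y]$. We first show that, after a few deletions, every bottomless rectangle with few points is confined to two small groups.

**LEMMA 3.4.** *Let $P$ be a finite set of points with distinct first coordinates and distinct second coordinates, and let $\ell,t\ge2$ be integers. There is a set $Z\subseteq P$ with $|Z|\le|P|/t$, and a partition of $P\setminus Z$ into cells of size at most $\ell t(t+1)$, such that every bottomless rectangle with fewer than $\ell$ points of $P$ meets at most two cells.*

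PROOF. If $|P|<\ell t$, we use a single cell. Otherwise we run the following procedure, starting with $P$ and a vertical slab that contains it.

A call receives a slab and a set $Q$ of at least $\ell t$ points in that slab. The lowest $\ell t$ points of $Q$ form the *base* of the call. Divide the slab into $t$ subslabs, each containing $\ell$ base points. A subslab is *big* if it contains at least $\ell t$ further points of $Q$.

For each big subslab, put its base points into $Z$ and recurse on its remaining points of $Q$. The points of $Q$ in all the other subslabs together form one cell, of size at most $t(\ell+\ell t)$.

The bases of different calls are disjoint. Each recursive call has a base of $\ell t$ points and accounts for $\ell$ points of $Z$. Hence $|Z|\le|P|/t$.

Let $R$ be a bottomless rectangle with fewer than $\ell$ points. We show by induction that $R$ meets at most two of the cells made by a call and its descendants, and at most one if $R$ meets a side of the slab.

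If $R$ contains no point of $Q$ outside the base, it can meet only the cell of this call. Otherwise the top of $R$ is above the whole base. Then $R$ cannot span a subslab, since it would contain $\ell$ base points. Two cases remain.

*$R$ meets one subslab.* This is always the case when $R$ meets a side of the slab, and then $R$ also meets a side of that subslab. If the subslab is not big, $R$ meets only the cell of this call. If it is big, $R$ misses this cell and induction applies.

*$R$ meets two adjacent subslabs.* Then $R$ meets their common side, so each of them contributes at most one cell. □

**LEMMA 3.5.** *For every set $P$ of demands on a ring and every $0<\delta\le1/2$, there are signs $\chi\in\{-1,1\}^P$ with $\chi(P)\ge-\delta|P|$ and*

$$\chi(P(S))\le\delta\,|P(S)|+O\big(\log^{3/2}(1/\delta)\big)\quad\text{for every interval } S.$$

PROOF. Open the ring and number the $2|P|$ ends in order, breaking ties arbitrarily. Each demand becomes a point $(a,b)$ with $a<b$. Every set $P(S)$ has the form

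$$\{(a,b): i<b\le j,\ a\le i\}\ \cup\ \{(a,b): i<a\le j,\ b>j\}.\tag{3}$$

The first part is cut out by a bottomless rectangle in the coordinates $(b,a)$, and the second by one in the coordinates $(a,-b)$.

Let $t=\lceil6/\delta\rceil$ and $\ell=\lceil c/\delta^2\rceil$, where $c$ is a large constant. Let $m=\ell t(t+1)$. Apply Lemma 3.4 in both coordinate systems. Let $Z$ be the union of the two deleted sets, and remove $Z$ from all cells. Then $|Z|\le2|P|/t$, and every other point lies in exactly two cells.

Sort each cell by $b$ and form the dyadic intervals of this order. Let $h=\lceil\log_2m\rceil+1$. Each point lies in at most $2h$ dyadic intervals in total, and any run of consecutive points of a cell is a disjoint union of at most $2h$ of them.

For $f\notin Z$, let $v_f$ be the indicator vector of the dyadic intervals that contain $f$, divided by $\sqrt{2h}$. List these vectors by increasing $a$ and draw signs from Theorem 2.2. Multiplying all the signs by one independent random sign preserves the guarantee and makes $\mathbb E\chi_f=0$.

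Let $K$ be a cell and $R$ an axis-parallel rectangle. Then $\chi(K\cap R)=\sqrt{2h}\,\langle p-p',y\rangle$, where $p,p'$ are prefix sums and $y$ is the indicator vector of at most $2h$ dyadic intervals of $K$. Hence

$$\Pr\big[\,|\chi(K\cap R)|>4h\kappa s\,\big]\le4e^{-s^2}.$$

Take $s^2=\ln(4tm^4)$ and $B=4h\kappa s=O(\log^{3/2}m)$. Call $K$ *bad* if $|\chi(K\cap R)|>B$ for some $R$. There are at most $m^4$ distinct nonempty sets $K\cap R$, so a cell is bad with probability at most $1/t$.

Now give the sign $-1$ to every point of $Z$ and every point of a bad cell. Signs only decrease, so $\chi(K\cap R)\le B$ now holds for all cells and all rectangles. A point lies in a bad cell with probability at most $2/t$, and so

$$\mathbb E\,\chi(P)\ge-|Z|-4|P|/t\ge-\delta|P|.$$

Fix an outcome with $\chi(P)\ge-\delta|P|$.

A bottomless rectangle with $r$ points can be sliced into at most $1+r/(\ell-1)$ bottomless rectangles with fewer than $\ell$ points each. Every slice meets at most two cells of its partition, so its signed sum is at most $2B$. By (3),

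$$\chi(P(S))\le4B+\frac{2B}{\ell-1}\,|P(S)|.$$

If $c$ is large enough, then $2B/(\ell-1)\le\delta$. For this fixed $c$ we have $B=O(\log^{3/2}(1/\delta))$. □

**LEMMA 3.6.** *For every $d\in[0,1]^F$ and $0<\epsilon\le1/2$, there is a set $F'\subseteq F$ with $|F'|\ge(1-\epsilon)d(F)$ and $|F'(S)|\le d(F(S))+O(\log^{3/2}(1/\epsilon))$ for all intervals $S$.*

PROOF. Round the entries of $(1-\epsilon/4)d$ down to multiples of $2^{-M}$. Take $M$ so large that the result $x$ satisfies $x(F)\ge(1-\epsilon/2)d(F)$.

For $j=M,\dots,1$, let $P$ be the set of demands for which $2^jx_f$ is odd. Apply Lemma 3.5 to $P$ with $\delta_j=\epsilon/(8j^2)$, and add $2^{-j}\chi_f$ to $x_f$ for each $f\in P$. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$. At the end, $x$ is the indicator vector of a set $F'$.

At the start of step $j$ we have $x_f\ge2^{-j}$ on $P$. The step therefore multiplies $x(F)$ by at least $1-\delta_j$. It turns a cut load $L$ into at most

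$$(1+\delta_j)L+2^{-j}\cdot O(\log^{3/2}(1/\delta_j)).$$

Since $\sum_j\delta_j\le\epsilon/4$, we get $|F'|\ge(1-\epsilon)d(F)$ and

$$|F'(S)|\le e^{\epsilon/4}(1-\epsilon/4)\,d(F(S))+O\Big(\sum_{j\ge1}2^{-j}\log^{3/2}(8j^2/\epsilon)\Big).$$

The first coefficient is at most 1, and the sum is $O(\log^{3/2}(1/\epsilon))$. □

Lemma 3.6 gives the upper bound on $\Delta(\epsilon)$. With $\epsilon=1/(k+1)$ it gives $|F'|>d(F)-1$, and so $|F'|\ge\lfloor d(F)\rfloor$. This completes the proof of Theorem 1.1.

We return to the OS instances of Theorem 1.2. Let $d$ be an optimal solution of the relaxation, and let $\Delta=O(\log^{3/2}\lambda)$ be the additive term of Lemma 3.6 for $\epsilon=1/\lambda$. Apply the lemma to $(1-\Delta/(2\lambda))\,d$. Every proper interval has $\mu(S)\ge2\lambda$, so

$$|F'(S)|\le\Big(1-\frac{\Delta}{2\lambda}\Big)\mu(S)+\Delta\le\mu(S).$$

By Theorem 2.1, $F'$ is an ANF solution. Its size is $(1-O(\log^{3/2}\lambda/\lambda))\,d(F)$.

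For MEDP, first lower the capacity of every outer edge by one. The vector $(1-1/\lambda)d$ remains feasible, and we select $F'$ in the reduced graph as above. The nodes at which capacity plus demand is odd all lie on the outer cycle, and their number is even. Pair them consecutively along the cycle, and restore one unit of capacity on the arc between the two nodes of each pair. All totals are now even, so Theorem 2.1 gives an integral routing. This completes the proof of Theorem 1.2.

## 4. CONCLUDING REMARKS

Our bounds on $\Delta(\epsilon)$ differ by a factor $O(\sqrt{\log(1/\epsilon)})$, which we have not been able to remove. The same factor separates Beck's lower bound [3] from Nikolov's upper bound [19] for rectangles.

Theorem 2.2 is used only to prove existence. For a randomized polynomial time algorithm, one can use products of two dyadic intervals in Lemma 3.5 and draw the signs with the Gram-Schmidt walk [2]. This gives slack $O(\log^{5/2}(1/\epsilon))$, with the size guarantee holding in expectation.

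As noted in [5], Frank's pairing lemma [9] may use any chord, whereas the ring problem is confined to $F$. Lemmas 3.1 and 3.2 show what this restriction costs. On one and the same instance, arbitrary chords match every cut to within 6, while every selection from $F$ of the same size overloads some cut by $\Omega(\log N)$.

## APPENDIX

## A. WELL-LINKED DECOMPOSITIONS WITH PROFITS

Suppose that the pairs form a matching and that pair $f$ has profit $w_f$. Following [4], a *cut-well-linked decomposition* consists of node-disjoint subgraphs, called pieces, and a weight $\pi_f\in[0,1]$ for each pair. Both terminals of $f$ receive the weight $\pi_f$, which may be positive only if they lie in the same piece. Each piece $Q$ must satisfy

$$|\delta_Q(U)|\ge\min\{\pi(U),\,\pi(V(Q)\setminus U)\}\quad\text{for all } U\subseteq V(Q).$$

A pair is *retained* if $\pi_f>0$, and the retained profit is $\sum_f w_f\pi_f$. The condition above forces the terminals of a retained pair to be connected inside their piece.

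**Demands Parallel to Edges:** The planar candidates proposed in [5] have one demand parallel to each unit edge. No planar instance of this kind can give a super-constant loss, with or without profits.

Indeed, a simple planar graph is a union of three forests, and hence of six star forests. Take the star forest whose demands have the most profit, let its stars (with any pendant terminals) be the pieces, and give those demands weight 1. The retained terminals of a star have edge-disjoint paths to its center, so each piece is well-linked. At least one sixth of the profit is retained. A lower bound therefore needs longer paths.

**The Instance:** Take a complete binary tree of closed intervals of the real line, with depths $0,\dots,L$. The two children of an interval are disjoint and lie in its interior.

For each interval $I$ of depth $j$, draw $2^j$ segments across the strip $\mathbb R\times[0,1]$, with all ends over the interior of $I$. Their top ends lie to the left of both children of $I$, and their bottom ends lie to the right of both children. Choose all the ends in general position.

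The graph has a node at every end and every crossing, and unit edges along the segments. The two ends of each segment form a pair, with profit $4^{-j}$.

This is an OS instance of maximum degree 4, and the segments route all pairs on edge-disjoint paths. Each depth has total profit 1, so the total profit is $L+1$. The number of nodes is $n=2^{\Theta(L)}$. Theorem 1.3 thus follows from the next result.

**THEOREM A.1.** *Every cut-well-linked decomposition of this instance retains profit at most 3.*

PROOF. Let $I$ be an inclusion-maximal interval among those that have a retained pair. Let $i$ be its depth, and let $Q$ be the piece of one such pair $f$.

The terminals of $f$ alternate, around the boundary of the strip, with those of any pair belonging to a proper descendant of $I$. Paths joining two such pairs must share a node. Hence all retained pairs of proper descendants of $I$ lie in $Q$.

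For a proper descendant $J$ of depth $j$, let $U_J$ be the set of nodes of $Q$ that lie over $J$. Only the segments of proper ancestors of $J$ leave this region, and each does so twice. So $|\delta_Q(U_J)|<2^{j+1}$.

Call $J$ *heavy* if $\pi(U_J)>\pi(V(Q))/2$. There is at most one heavy interval at each depth. We use two bounds.

- If $J$ is not heavy, well-linkedness gives $\pi(U_J)\le2^{j+1}$. The pairs of $J$ and its descendants then have total weight at most $2^j$. Each has profit at most $4^{-j}$, so together they retain at most $2^{-j}$.
- If $J$ is heavy, its own $2^j$ pairs retain at most $2^j\cdot4^{-j}=2^{-j}$.

Descend from $I$, passing through heavy intervals and stopping at those that are not heavy. This visits at most two intervals at each depth $j>i$, and the two bounds cover every pair below $I$. The pairs of $I$ itself retain at most $2^{-i}$. The subtree of $I$ therefore retains at most

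$$2^{-i}+2\sum_{j>i}2^{-j}\le3\cdot2^{-i}.$$

Every retained pair belongs to the subtree of one such maximal interval $I$. These intervals form an antichain in a binary tree, so their values $2^{-i}$ sum to at most 1. The retained profit is thus at most 3. □
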